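\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constant-Depth Circuits are Learnable in Subexponential Time\\ under Unknown Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for learning constant-depth circuits typically assume that the input bits are weakly dependent, or that the learner knows how they are generated. We remove both assumptions for inputs produced by a hidden Markov model (HMM). We show that $\AC^0$ can be agnostically learned from random examples in time $\exp(2^{O(\sqrt{\log n\log\log n})})=2^{n^{o(1)}}$ under every unknown HMM with polynomially many states. No mixing, rank or positivity condition is needed. The theorem therefore covers HMMs that are themselves believed to need nearly exponential time to learn. The algorithm builds a feature map from unlabeled data. Its analysis rests on a parallel sampler for the HMM, which the learner never has to find. We also prove that the features must depend on the data: any fixed feature map with the same guarantee has size $2^{\Omega(\sqrt n)}$.
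\end{abstract}

\section{Introduction}
Linial, Mansour and Nisan~\cite{LMN} showed that $\AC^0$ is learnable in quasipolynomial time when the inputs are uniform. Extending their theorem to correlated inputs is a longstanding problem~\cite{FJS,KM,FYYZ}. Ideally, one algorithm would handle a broad family of natural distributions without being told which one it faces~\cite{CGMV}. Recent work achieves this for fully observed graphical models at high temperature~\cite{CGMV,FYYZ}.

Hidden Markov models (HMMs), the standard latent-variable models of sequences, defeat both of the available methods. The first method is low-degree regression. Under an HMM, even a single $\mathsf{OR}$ gate can need degree $\Omega(\sqrt n)$. The second method is to obtain a sampler for the inputs and invert it~\cite{FJS,BCKRS}. But learning an HMM is as hard as learning parity with noise~\cite{KMRRSS,MR}, for which the best known time is $2^{O(n/\log n)}$~\cite{BKW}. This leaves the following question: \emph{can $\AC^0$ be learned in time $2^{n^{o(1)}}$ under an arbitrary unknown HMM?} To our knowledge, it was open even for noiseless DNF formulas.

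We answer it affirmatively. Our main result (Theorem~\ref{thm:main}) is an algorithm that reads unlabeled samples and outputs a feature map in which every small constant-depth circuit is close to a linear function. Regression on these features gives an agnostic learner (Corollary~\ref{cor:learn}). For polynomial-size circuits and polynomially many states, the time is $\exp(2^{O(\sqrt{\log n\log\log n})})$. It remains $2^{n^{o(1)}}$ when the circuit size and the number of states are both $2^{n^{o(1)}}$. We do not reach quasipolynomial time, and whether that is possible remains open.

The starting point is an idea from the study of diffusion language models by Jiang, Haghtalab and Chen~\cite{JHC}. They generate a random string of even parity in constantly many parallel steps. They first draw the running parities at the block boundaries, and then fill in all blocks independently. For their lower bound, they compose a shallow sampler with a shallow test and apply a limitation of $\AC^0$ to the result.

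Every HMM has a two-stage sampler of this kind, with hidden states in place of running parities. Composing a circuit with the second stage shows that, once the boundary states are fixed, the circuit is nearly a sum of functions of few blocks. Our learner cannot run this sampler, because it cannot tell which blocks of its data have matching boundary states. So it splices the data in \emph{all} possible ways and imposes the Fourier bound for $\AC^0$ on every resulting cube. This is a semidefinite program. The sampler enters only the analysis, as a way of averaging the constraints.

Our second result (Theorem~\ref{thm:lower}) shows that the unlabeled data are essential for such a feature map. A map fixed in advance needs size $2^{\Omega(\sqrt n)}$, even for disjunctions.

\subsection{Related Work}
\paragraph{Learning circuits beyond the uniform distribution.}
Product distributions are treated in~\cite{FJS,BOW}, and permutation-invariant distributions in~\cite{Wimmer,FK}. Kanade and Mossel~\cite{KM} proposed learning under Markov random fields. Quasipolynomial algorithms are now known under a pinned Poincar\'e inequality~\cite{CGMV} and for models with local samplers~\cite{FYYZ}. These are faster than ours where they apply. They use low-degree approximation, so by Theorem~\ref{thm:lower} they cannot cover all HMMs. Distribution-free algorithms do cover HMMs. The best bounds we know are $2^{\tilde O(n^{1/3})}$ for noiseless DNF~\cite{KS} and for agnostic disjunctions~\cite{DKR}. At larger depth, such algorithms aim at savings over the trivial $2^n$~\cite{ST,CFPS}.

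\paragraph{Learning hidden Markov models.}
The model itself can be learned under nondegeneracy assumptions~\cite{MR,HKZ}, or with conditional queries~\cite{KKMZ}. We use neither, and we recover no hidden state or transition probability.

\paragraph{Techniques.}
The parity sampler in~\cite{JHC} goes back to Babai~\cite{Babai}; see also~\cite{Viola}. Lemma~\ref{lem:bow} is the reduction of Blais, O'Donnell and Wimmer~\cite{BOW}. Lemma~\ref{lem:cert} plays the role of the sandwiching polynomials of~\cite{Braverman}, and its proof extends the telescoping identity that Razborov~\cite{Razborov} used for DNF. The filter in Lemma~\ref{lem:merge} comes from robust statistics~\cite{DKKLMS}. It was combined with sandwiching polynomials to handle distribution shift in~\cite{GSSV}. Alternately merging and shrinking subspaces along a line resembles the renormalization algorithm of~\cite{ALVV}. The lower bound applies Sherstov's pattern matrix method~\cite{Sherstov}.

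\section{Preliminaries}
This section fixes the input model, the concept class, and the object that the algorithm maintains.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and logarithms have base two. For a distribution $\cD$ on $\{0,1\}^n$ and an interval $I\subseteq[n]$, the marginal on $I$ is $\cD_I$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We use $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{Id}$ for the identity, and $\preceq$ for the semidefinite order. For $f:\{0,1\}^b\to\R$, let $W^{>k}[f]=\sum_{|S|>k}\hat f(S)^2$ be the Fourier weight above level $k$, and define $W^{=k}[f]$ likewise.

For readability we compute with real numbers and treat eigendecompositions as exact. Every matrix that we invert is $\succeq\mathrm{Id}$ and every test has slack, so rounding affects only constants.

\subsection{Hidden Markov Models}
An HMM with $w$ states consists of hidden states $H_0,\dots,H_n\in[w]$ and observed bits $X_1,\dots,X_n$, with joint law
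\[
\pi(h_0)\prod_{t=1}^n P_t(h_t,x_t\mid h_{t-1}).
\]
The kernels $P_t$ are arbitrary and may depend on $t$. Throughout, $\cD$ is the law of $X$. Examples include mixtures of $w$ product distributions and the output of any streaming generator with $\log w$ bits of memory. Larger alphabets can be encoded in binary.

We use two consequences of the Markov property. First, $X_{\le t}$ and $X_{>t}$ are independent given $H_t$. The second is the two-stage sampler. Fix times $t_0<\dots<t_b$, and let $J_j=\{t_{j-1}+1,\dots,t_j\}$. Then $(X_{J_1},\dots,X_{J_b})$ can be generated as follows.
\begin{itemize}
\item \textbf{Stage 1.} Draw the boundary states $\sigma=(\sigma_0,\dots,\sigma_b)$ from the law of $(H_{t_0},\dots,H_{t_b})$.
\item \textbf{Stage 2.} Independently for each $j$, draw $X_{J_j}$ from its law given $(H_{t_{j-1}},H_{t_j})=(\sigma_{j-1},\sigma_j)$.
\end{itemize}

\subsection{Boolean Formulas}
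Fix $d\ge2$ and $s\ge n\ge2$. Let $\cF_I$ be the class of functions $\{0,1\}^I\to\{0,1\}$ computed by formulas of depth at most $d$ with at most $s$ leaves. The gates are $\mathsf{AND}$ and $\mathsf{OR}$ of unbounded fan-in, and the leaves are literals or constants. Write $\cF=\cF_{[n]}$.

A depth-$d$ circuit with $S$ wires unfolds into a formula with at most $S^d$ leaves, so formulas suffice for $\AC^0$. The classes $\cF_I$ are closed under negation and restriction. After unary gates are removed, a formula has fewer than $s$ gates, so $\log|\cF_I|=O(s\log s)$.

\begin{theorem}[\cite{Tal}]\label{thm:tal}
There is an absolute constant $c_0$ such that every Boolean function $f$ computed by a depth-$d$ circuit with at most $s$ gates satisfies $W^{>k}[f]\le2\cdot2^{-k/(c_0\log s)^{d-1}}$ for all $k\ge0$.
\end{theorem}

We need to transfer this bound to product spaces. For $F:[m]^b\to\R$ and $\omega,\omega'\in[m]^b$, define $F_{\omega,\omega'}:\{0,1\}^b\to\R$ as follows. Its value at $\beta$ is the value of $F$ at the point whose $j$-th coordinate is $\omega_j$ if $\beta_j=0$ and $\omega'_j$ otherwise.

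\begin{lemma}[after~\cite{BOW}]\label{lem:bow}
Let $\lambda$ be a product distribution on $[m]^b$, and let $F=\sum_{S\subseteq[b]}F_S$ be the orthogonal (Efron--Stein) decomposition in $L^2(\lambda)$. For independent $\omega,\omega'\sim\lambda$ and every integer $k\ge0$,
\[
\sum_{|S|>2k}\|F_S\|_{L^2(\lambda)}^2\le2\,\E\,W^{>k}[F_{\omega,\omega'}].
\]
\end{lemma}
\begin{proof}
Fix $\rho\in[0,1]$. Let $\beta$ be uniform, and flip each bit with probability $(1-\rho)/2$ to get $\beta'$. The point selected by $\beta$ has law $\lambda$. The point selected by $\beta'$ resamples each of its coordinates with probability $(1-\rho)/2$. Computing $\E[F_{\omega,\omega'}(\beta)F_{\omega,\omega'}(\beta')]$ in two ways gives
\[
\sum_j\rho^j\,\E\,W^{=j}[F_{\omega,\omega'}]=\sum_S\Big(\frac{1+\rho}2\Big)^{|S|}\|F_S\|_{L^2(\lambda)}^2.
\]
Comparing coefficients, $\E\,W^{>k}[F_{\omega,\omega'}]=\sum_S\Pr[\mathrm{Bin}(|S|,\frac12)>k]\,\|F_S\|_{L^2(\lambda)}^2$. The probability is at least $1/2$ when $|S|>2k$.
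\end{proof}

\subsection{Representations}
For a measure $\nu$ on a finite set, a real function $f$ and a vector-valued function $v$, let
\[
\cost_\nu(f;v)=\min_a\ \int(f-\ip av)^2\,d\nu+\|a\|^2.
\]
This is the optimum of ridge regression. Let $V$ be the map $a\mapsto\ip av$ into $L^2(\nu)$, and let $K=VV^*$. Then
\begin{equation}\label{eq:ridge}
\cost_\nu(f;v)=\ip{f}{(\mathrm{Id}+K)^{-1}f}_{L^2(\nu)}.
\end{equation}
In particular, the cost is a quadratic form in $f$.

\begin{definition}
A \emph{representation} of an interval $I$ is an explicit pair $(g,v)$, where $g:\{0,1\}^I\to[0,1]$ is a weight and $v$ is a vector-valued function on $\{0,1\}^I$. Let $g\cD_I$ be the measure $x\mapsto g(x)\cD_I(x)$. The representation has
\begin{itemize}
\item \emph{size} $N\ge1$ if $v$ has at most $N$ coordinates and $\|v(x)\|^2\le N$ for all $x$;
\item \emph{loss} $\delta$ if $\E_{\cD_I}[1-g]\le\delta$;
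\item \emph{error} $\alpha$ if $\cost_{g\cD_I}(f;v)\le\alpha$ for all $f\in\cF_I$.
\end{itemize}
\end{definition}
We keep loss and error apart because they behave differently. Each step of the algorithm multiplies the error by a polynomial factor, whereas losses only add.

\section{Circuits are Learnable without Knowing the HMM}
In this section we construct the feature map and the learner. Fix $\varepsilon\in(0,1/2]$, and put $\ell=\log(sw/\varepsilon)$. The algorithm knows $n,d,s,w,\varepsilon$, and it accesses $\cD$ only through independent samples.

\begin{theorem}\label{thm:main}
For every integer $1\le L\le\log n$, there is an algorithm with running time
\[
T=\exp\big(n^{3/L}\,\ell^{O(dL)}\big)
\]
that does the following. Given unlabeled samples from any HMM $\cD$ with $w$ states, it outputs a feature map $\phi$ that is computable in time $T$ and satisfies $\|\phi(x)\|^2\le T$ for all $x$. With probability at least $0.95$, for every $f\in\cF$ there is a vector $a$ with
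\[
\|a\|\le1\qquad\text{and}\qquad\E_{x\sim\cD}\,|f(x)-\ip a{\phi(x)}|\le\varepsilon/2.
\]
\end{theorem}

\begin{corollary}\label{cor:learn}
Let $(X,Y)$ have any distribution on $\{0,1\}^n\times\{0,1\}$ in which $X$ is generated by an HMM with $w$ states. From random examples, in time
\[
\exp\Big(2^{O(\sqrt{d\log n\log\ell})}\,\ell^{O(d)}\Big),
\]
one can find a hypothesis $h$ such that $\Pr[h(X)\ne Y]\le\min_{f\in\cF}\Pr[f(X)\ne Y]+\varepsilon$ with probability at least $0.9$. The time is $2^{n^{o(1)}}$ whenever $d\log\ell=o(\log n)$.
\end{corollary}

The algorithm builds representations of longer and longer intervals using two operations. \emph{Merging} joins two adjacent intervals and multiplies their sizes. \emph{Pruning} is applied after $b$ intervals have been merged. It replaces the $b$-th power of their size by roughly the $2k$-th power, where $k=\ell^{O(d)}$. Both operations need a way to bound the approximation error at every point, so we begin with that.

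\subsection{Certifying an Approximation}
The \emph{lift} of a feature map $v$ on $\{0,1\}^I$ is
\[
\bar v(x)=\big(1,\ v(x),\ (x_t\,v(x))_{t\in I}\big).
\]
If $v$ has size $N$, then $\bar v$ has dimension and squared norm at most $3nN$. Put $\kappa=68s^6$.

\begin{lemma}\label{lem:cert}
Let $\nu$ be a measure on $\{0,1\}^I$ with $\cost_\nu(f;v)\le\alpha\le1$ for all $f\in\cF_I$. Fix $f\in\cF_I$, and let $a$ attain its cost. There is a matrix $\Lambda\succeq0$ such that
\[
(f(x)-\ip a{v(x)})^2\le\bar v(x)^\top\Lambda\bar v(x)\ \text{ for all }x\in\{0,1\}^I,\qquad
\int\bar v^\top\Lambda\bar v\,d\nu\le\kappa\alpha,\qquad\tr\Lambda\le\kappa.
\]
\end{lemma}
Thus the approximation stays accurate under any other measure whose second moments of $\bar v$ are not much larger.

\begin{proof}
We approximate the whole transcript of an evaluation of $f$, and check it through linear equations.

\medskip\noindent\textbf{The transcript.}
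Evaluate the formula from left to right, leaving a gate as soon as its value is known. The \emph{nodes} of this process are the leaves in order, followed by two sinks that record the output. There are at most $s+2\le2s$ nodes.

The node visited after a leaf depends only on that leaf and its value $c$. To find it, climb from the leaf as long as the current subformula is a last child, or $c$ decides the parent ($c=0$ for $\mathsf{AND}$, $c=1$ for $\mathsf{OR}$). Each gate reached in this way has value $c$. If the root is reached, go to sink $c$. Otherwise go to the first leaf of the next sibling.

Let $z_u(x)$ indicate that node $u$ is visited on input $x$. At the sinks these functions are $\lnot f$ and $f$. A leaf $u$ is visited exactly when no left sibling of $u$, or of an ancestor of $u$, decides its parent. These siblings are disjoint subformulas of depth at most $d-1$, and the condition is an $\mathsf{AND}$ of them or their negations. Hence $z_u\in\cF_I$ for every node $u$.

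\medskip\noindent\textbf{A linear system.}
Let $C(x)_{u',u}=1$ if $u$ is a leaf whose successor on input $x$ is $u'$, and $0$ otherwise. Each entry is an affine function of $x$. So $C(x)=C_0+\sum_tx_tC_t$, where all entries of $C_0$ and $C_t$ lie in $\{-1,0,1\}$. With $e_1$ the indicator of the first leaf,
\[
(\mathrm{Id}-C(x))\,z(x)=e_1.
\]
Successors come strictly later in the order, so $(\mathrm{Id}-C(x))^{-1}=\sum_{j\ge0}C(x)^j$ has entries in $\{0,1\}$. Both $\mathrm{Id}-C(x)$ and its inverse therefore have norm at most $2s$. For every vector $\hat z$,
\begin{equation}\label{eq:residual}
\|\hat z-z(x)\|^2\le4s^2\,\|(\mathrm{Id}-C(x))\hat z-e_1\|^2\le16s^4\,\|\hat z-z(x)\|^2.
\end{equation}

\medskip\noindent\textbf{Construction of $\Lambda$.}
Let $A$ be the matrix whose row $u$ attains $\cost_\nu(z_u;v)$. Its row at the accepting sink is $a$, and
\[
\int\|Av-z\|^2\,d\nu+\|A\|_F^2\le2s\alpha.
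\]
We have $(\mathrm{Id}-C(x))Av(x)-e_1=Z\bar v(x)$, where $Z$ consists of the blocks $-e_1$, $(\mathrm{Id}-C_0)A$ and $-C_tA$ for $t\in I$. Set $\Lambda=4s^2Z^\top Z$, and apply~\eqref{eq:residual} with $\hat z=Av(x)$. The left inequality gives the pointwise bound. The right inequality gives $\int\bar v^\top\Lambda\bar v\,d\nu\le32s^5\alpha$. Finally, $\|Z\|_F^2\le1+(n+1)\cdot4s^2\cdot2s\le17s^4$, so $\tr\Lambda\le\kappa$.
\end{proof}

\subsection{Merging Two Intervals}
\begin{lemma}\label{lem:merge}
Let $I_1,I_2$ be adjacent intervals with union $I$. Let $(g_i,v_i)$ be a representation of $I_i$ with size $N_i$, loss $\delta_i$ and error $\alpha\le1/2$. Fix $M\ge1$ and $\xi\in(0,1)$. In time $\mathrm{poly}(N_1N_2Ms/(\alpha\xi))$ one can compute a representation $(g,v)$ of $I$ with size $N_1N_2$ and $g\le g_1g_2$. With probability at least $1-\xi$, it has loss $\delta_1+\delta_2+2w/M$ and error $7M\kappa\alpha$.
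\end{lemma}
In this lemma and the next, evaluating a given representation counts as one step.

\begin{proof}
We take $v=v_1\otimes v_2$. Write $\cD^\times=\cD_{I_1}\times\cD_{I_2}$. We can sample from $\cD^\times$ by splicing two samples of $\cD$.

\medskip\noindent\textbf{Independent halves.}
Let $\nu_i=g_i\cD_{I_i}$, and let $K_i$ be the corresponding operator in~\eqref{eq:ridge}. The operator for $v$ under $\nu_1\times\nu_2$ is $K_1\otimes K_2$. For $p,q\ge0$,
\[
\frac1{1+pq}\le\frac1{1+p}+\frac1{1+q}.
\]
Indeed, if $p\ge1$ or $q\ge1$ then one term on the right suffices, and otherwise the right side is at least $1$. Diagonalizing $K_1$ and $K_2$ now gives, for $f\in\cF_I$,
\begin{equation}\label{eq:product}
\cost_{\nu_1\times\nu_2}(f;v)\le\int\cost_{\nu_1}(f(\cdot,x'');v_1)\,d\nu_2(x'')+\int\cost_{\nu_2}(f(x',\cdot);v_2)\,d\nu_1(x')\le2\alpha.
\end{equation}

\medskip\noindent\textbf{Most of $\cD_I$ is dominated by $\cD^\times$.}
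Let $p(h)$ be the probability that the hidden state at the cut is $h$. Let $\cD^h_{I_i}$ be the law of the $i$-th half given that state. Then $\cD_I=\sum_hp(h)\,\cD^h_{I_1}\times\cD^h_{I_2}$.

If $p(h)\ge1/M$, then $\cD^h_{I_2}\le M\cD_{I_2}$. So the terms with $p(h)\ge1/M$ sum to at most $M\cD^\times$. The other terms have total mass at most $w/M$. Hence some function $\gamma^*$ with values in $[0,1]$ satisfies
\[
\gamma^*\cD_I\le M\cD^\times\qquad\text{and}\qquad\E_{\cD_I}[1-\gamma^*]\le w/M.
\]
The algorithm does not know $\gamma^*$, and it computes a substitute.

\medskip\noindent\textbf{The filter.}
Let $u=\sqrt{g_1g_2}\,\bar v$ and $B=3nN_1N_2$, so that $\|u\|^2\le B$. Start with $\gamma\equiv1$. In each round, use fresh samples to estimate
\[
\Delta=\E_{\cD_I}[\gamma\,uu^\top]-2M\,\E_{\cD^\times}[uu^\top]
\]
within $\alpha/4$ in spectral norm. If the top eigenvalue of the estimate is at most $3\alpha/4$, stop. In that case $\Delta\preceq\alpha\,\mathrm{Id}$. Otherwise the top unit eigenvector $e$ of the estimate satisfies $e^\top\Delta e\ge\alpha/2$. We then subtract $r=\gamma\ip eu^2/B$ from $\gamma$.

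Each subtraction has $\E_{\cD_I}[r]\ge\alpha/(2B)$, so there are at most $2B/\alpha$ of them. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability $1-\xi$. Since $e^\top\Delta e\ge0$, we also have
\[
\E_{\cD_I}[\gamma^*r]\le\frac MB\,\E_{\cD^\times}\ip eu^2\le\frac12\,\E_{\cD_I}[r].
\]
Thus $\E[r]\le2\,\E[(1-\gamma^*)r]$ under $\cD_I$. The subtracted functions sum to $1-\gamma\le1$. Summing over the rounds gives $\E_{\cD_I}[1-\gamma]\le2w/M$.

\medskip\noindent\textbf{The new representation.}
Set $g=g_1g_2\gamma$. The bound on the loss follows from $1-g\le(1-g_1)+(1-g_2)+(1-\gamma)$. Fix $f\in\cF_I$. By~\eqref{eq:product}, Lemma~\ref{lem:cert} applies to $\nu_1\times\nu_2$ with $2\alpha$ in place of $\alpha$. Let $a$ and $\Lambda$ be as in that lemma. Using $\Delta\preceq\alpha\,\mathrm{Id}$,
\[
\cost_{g\cD_I}(f;v)\le\E_{\cD_I}[\gamma\,u^\top\Lambda u]+\|a\|^2\le2M\cdot2\kappa\alpha+\alpha\kappa+2\alpha\le7M\kappa\alpha.\qedhere
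\]
\end{proof}

\subsection{Pruning with an Unknown Parallel Sampler}
Merging alone leads to size exponential in $n$. The next lemma is where the two-stage sampler is used.

\begin{lemma}\label{lem:prune}
Let $I$ be the union of consecutive intervals $J_1,\dots,J_b$, and let $\alpha\le1/2$. Suppose we are given a representation $(g_j,v_j)$ of each $J_j$ with size $N_0$, and a representation $(g,v)$ of $I$ with size $N\ge N_0$. Suppose that all of them have error $\alpha$, and that $g\le\prod_jg_j$. Put
\[
k=\min\big\{b,\ \lceil(c_0\log s)^{d-1}\log(2/\alpha)\rceil\big\},\qquad R=w^{b+1}(1+bN_0)^{2k}.
\]
For $\xi\in(0,1)$, in time $(Nw^bs/(\alpha\xi))^{O(b)}$ one can compute $v'$ such that $(g,v')$ has size $2R/\alpha^2$. With probability at least $1-\xi$, it has error $100\,bw^2\kappa\alpha$.
\end{lemma}

\begin{proof}
We write down a convex set that contains every formula. We then show that the whole set lies near one subspace of dimension $R$, and compute a subspace that is almost as good.

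\medskip\noindent\textbf{Notations.}
Let $\nu=g\cD_I$, let $\Sigma_\nu=\int\bar v\bar v^\top d\nu$, and let $B=3nN$. Let $m$ be a sufficiently large polynomial in $Nw^bs/(\alpha\xi)$.

Use $m$ fresh samples to form the empirical estimate $\hat\Sigma\succeq0$ of $\Sigma_\nu$. For each $j$, draw $m$ further samples and keep only their restrictions $y_{j,1},\dots,y_{j,m}$ to $J_j$. A point $\omega\in[m]^b$ names the spliced string
\[
y(\omega)=(y_{1,\omega_1},\dots,y_{b,\omega_b}).
\]
Let $\hat\nu_j$ be the measure $i\mapsto g_j(y_{j,i})/m$ on $[m]$. We view a function on $\{0,1\}^{J_j}$ as a function on $[m]$ through $i\mapsto y_{j,i}$.

\medskip\noindent\textbf{The sampler on the spliced strings.}
The objects in this paragraph are used only in the analysis. Let $p(\sigma)$ be the law of the boundary states in Stage~1, and let $p_j$ be the law of $(\sigma_{j-1},\sigma_j)$. Each $y_{j,i}$ came from a run of the HMM. Its \emph{type} is the pair of hidden states of that run at the two ends of $J_j$. Let $\Omega_j^\sigma\subseteq[m]$ be the set of indices of type $(\sigma_{j-1},\sigma_j)$, and let $\Omega^\sigma=\prod_j\Omega_j^\sigma$.

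Call $\sigma$ \emph{frequent} if $p(\sigma)\ge\theta$, where $\theta=\alpha/(2Bw^{b+1})$. Define a measure on pairs by
\[
\mu(\sigma,\omega)=\frac{p(\sigma)}{|\Omega^\sigma|}\,g(y(\omega))\qquad\text{for frequent $\sigma$ and $\omega\in\Omega^\sigma$.}
\]
This is the two-stage sampler, with the blocks of Stage~2 drawn from the data and the result weighted by $g$. Let $\Sigma_\mu=\int\bar v(y(\omega))\bar v(y(\omega))^\top d\mu$.

\medskip\noindent\textbf{Good events.}
With probability at least $1-\xi$, all of the following hold.
\begin{enumerate}
\item[(E1)] $\|\hat\Sigma-\Sigma_\nu\|\le\alpha$.
\item[(E2)] $\cost_{\hat\nu_j}(f;v_j)\le2\alpha$ for all $j$ and all $f\in\cF_{J_j}$.
\item[(E3)] $|\Omega_j^\sigma|\ge\frac m2\,p_j(\sigma_{j-1},\sigma_j)$ for all $j$ and all frequent $\sigma$.
\item[(E4)] $\|\Sigma_\mu-\Sigma_\nu\|\le\alpha$.
\end{enumerate}
Events (E1) and (E3) follow from Chernoff bounds, since $p_j(\sigma_{j-1},\sigma_j)\ge\theta$ for frequent $\sigma$. For (E2), use the vector that attains the cost of $f$ under $g_j\cD_{J_j}$. Its squared residual is at most $4N_0$ everywhere. Hoeffding's inequality and a union bound over $\cF_{J_j}$ then apply.

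For (E4), condition on types that satisfy (E3), and let $\Psi=g\,\bar v\bar v^\top$, so that $\|\Psi\|_F\le B$. Fix a frequent $\sigma$. For each $\omega\in\Omega^\sigma$, the string $y(\omega)$ has exactly the law of $X_I$ given $\sigma$, by Stage~2. Two such strings are independent unless their indices agree in some coordinate. This happens for at most a fraction $2b/(m\theta)$ of the pairs.

So the average of $\Psi(y(\omega))$ over $\Omega^\sigma$ differs from $\E[\Psi(X_I)\mid\sigma]$ by at most $B\sqrt{2b/(m\theta)}$ in expected Frobenius norm. Average over $\sigma$ and apply Markov's inequality. For large $m$, the frequent $\sigma$ contribute an error of at most $\alpha/2$ with probability $1-\xi/4$. The other $\sigma$ contribute at most $w^{b+1}\theta B=\alpha/2$. We assume (E1)--(E4) from now on.

\medskip\noindent\textbf{The semidefinite program.}
The variables are a matrix $\Lambda\succeq0$ and the second-moment matrix of a random vector $(F,a)$. Here $F$ is a real function on $[m]^b$, and $a$ has the dimension of $v$. Every positive semidefinite matrix is such a second-moment matrix. In the rest of the proof, $\E$ refers to this random vector. The following constraints are linear in the variables.
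\begin{enumerate}
\item[(C1)] $\E\,F(\omega)^2\le1$ for all $\omega$; also $\E\|a\|^2\le\alpha$, $\tr\Lambda\le\kappa$ and $\tr(\Lambda\hat\Sigma)\le2\kappa\alpha$.
\item[(C2)] $\E\big(F(\omega)-\ip a{v(y(\omega))}\big)^2\le\bar v(y(\omega))^\top\Lambda\,\bar v(y(\omega))$ for all $\omega$.
\item[(C3)] $\E\,\cost_{\hat\nu_j}(F(\cdot,\omega_{-j});v_j)\le2\alpha$ for all $j$ and all values $\omega_{-j}$ of the other coordinates.
\item[(C4)] $\E\,W^{>k}[F_{\omega,\omega'}]\le\alpha$ for all $\omega,\omega'$.
\end{enumerate}
None of these constraints mentions a hidden state.

\medskip\noindent\textbf{Every formula is feasible.}
Fix $f\in\cF_I$. Take $F(\omega)=f(y(\omega))$, and take $a,\Lambda$ from Lemma~\ref{lem:cert} applied to $\nu$. That lemma and (E1) give (C1) and (C2). Restrictions of $f$ to $J_j$ lie in $\cF_{J_j}$, so (E2) gives (C3).

On the cube spanned by $\omega$ and $\omega'$, each input bit of $f$ is a constant or a literal of some $\beta_j$. So $F_{\omega,\omega'}$ is again a formula of depth at most $d$ with at most $s$ leaves. Theorem~\ref{thm:tal} gives (C4) when $k<b$, and (C4) is trivial when $k=b$.

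\medskip\noindent\textbf{All feasible points lie near one small subspace.}
Fix a frequent $\sigma$. Let $\lambda_j^\sigma$ be the measure $i\mapsto g_j(y_{j,i})/|\Omega_j^\sigma|$ on $\Omega_j^\sigma$, and let $\lambda^\sigma=\prod_j\lambda_j^\sigma$. Each factor has mass at most $1$. The assumption $g\le\prod_jg_j$ and (E3) give
\begin{equation}\label{eq:dom}
\mu(\sigma,\omega)\le p(\sigma)\lambda^\sigma(\omega),\qquad\lambda_j^\sigma\le\frac{2}{p_j(\sigma_{j-1},\sigma_j)}\,\hat\nu_j.
\end{equation}
If $\lambda^\sigma=0$, then $\sigma$ carries no mass under $\mu$ and can be ignored.

Let $E_j\subseteq L^2(\lambda_j^\sigma)$ be the span of the constant function and the coordinates of $v_j$. Choose an orthonormal basis of $L^2(\lambda_j^\sigma)$ that contains a constant function and a basis of $E_j$. Products of these functions form an orthonormal basis of $L^2(\lambda^\sigma)$. Let $U^\sigma$ be the span of the products in which the $j$-th factor lies in $E_j$ for every $j$, and at most $2k$ factors are nonconstant. Then $\dim U^\sigma\le(1+bN_0)^{2k}$.

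Every other product has more than $2k$ nonconstant factors, or has a factor orthogonal to some $E_j$. By Parseval's identity,
\[
\dist^2_{\lambda^\sigma}(F,U^\sigma)\le\sum_{|S|>2k}\|F_S\|^2_{L^2(\lambda^\sigma)}+\sum_{j=1}^b\int\dist^2_{\lambda_j^\sigma}\big(F(\cdot,\omega_{-j}),E_j\big)\,d\lambda^\sigma_{-j}.
\]
Here the decomposition $F=\sum_SF_S$ refers to the normalized measure. By Lemma~\ref{lem:bow} and (C4), the first sum has expectation at most $2\alpha$. By~\eqref{eq:dom} and (C3), the $j$-th integral has expectation at most $4\alpha/p_j(\sigma_{j-1},\sigma_j)$.

Let $U\subseteq L^2(\mu)$ consist of the functions that agree with a member of $U^\sigma$ for each $\sigma$. Then $\dim U\le R$, and $U$ does not depend on the feasible point. Since $\sum_\sigma p(\sigma)/p_j(\sigma_{j-1},\sigma_j)\le w^2$ for each $j$, the first part of~\eqref{eq:dom} yields
\[
\E\,\dist_\mu^2(F,U)\le2\alpha+4bw^2\alpha\le6bw^2\alpha.
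\]
Let $V$ be the map $a\mapsto\ip a{v(y(\cdot))}$ into $L^2(\mu)$. By (E1) and (E4), $\|\Sigma_\mu-\hat\Sigma\|\le2\alpha$. So (C1) and (C2) give $\E\|F-Va\|^2_{L^2(\mu)}\le\tr(\Lambda\Sigma_\mu)\le4\kappa\alpha$. Hence every feasible point satisfies
\begin{equation}\label{eq:near}
\E\,\dist_\mu^2(Va,U)\le12bw^2\alpha+8\kappa\alpha.
\end{equation}

\medskip\noindent\textbf{Finding a subspace.}
Let $S_\nu,S_\mu,\hat S$ be the principal blocks of $\Sigma_\nu,\Sigma_\mu,\hat\Sigma$ indexed by the coordinates of $v$. Put $G=\hat S+\mathrm{Id}$. Since $2\alpha\le1$,
\begin{equation}\label{eq:G}
S_\nu\preceq G\preceq S_\nu+2\,\mathrm{Id},\qquad S_\mu\preceq G\preceq S_\mu+2\,\mathrm{Id}.
\end{equation}
The algorithm minimizes the convex function
\[
\Phi(Q)=\max_{\text{(C1)--(C4)}}\ \E\big[a^\top G^{1/2}(\mathrm{Id}-Q)G^{1/2}a\big]
\qquad\text{over}\qquad0\preceq Q\preceq\mathrm{Id},\quad\tr Q\le R,
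\]
to additive accuracy $\alpha$. The inner problem is a semidefinite program of size $m^{O(b)}$. Its feasible set is bounded by (C1). It also contains a ball of radius $m^{-O(b)}$: take both matrices to be small multiples of the identity, with the moment matrix much the smaller, and recall that $\|\bar v\|\ge1$. So the minimization takes time $m^{O(b)}$ by standard convex programming~\cite{GLS}.

To bound the minimum, let $P_U$ be the orthogonal projection onto $U$, and consider
\[
Q^*=G^{-1/2}V^*P_UV\,G^{-1/2}.
\]
Since $V^*V=S_\mu\preceq G$, we have $0\preceq Q^*\preceq\mathrm{Id}$. Its rank is at most $R$, so its trace is too. By~\eqref{eq:G},
\[
a^\top G^{1/2}(\mathrm{Id}-Q^*)G^{1/2}a\le\dist^2_\mu(Va,U)+2\|a\|^2.
\]
With~\eqref{eq:near} and (C1), this gives $\Phi(Q^*)\le22bw^2\kappa\alpha$. The algorithm therefore finds $Q$ with $\Phi(Q)\le23bw^2\kappa\alpha$.

\medskip\noindent\textbf{Construction of $v'$.}
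Let the columns of $O$ be an orthonormal set of eigenvectors of $Q$ for all its eigenvalues that are at least $1/2$. There are at most $2R$ columns, and $\mathrm{Id}-OO^\top\preceq2(\mathrm{Id}-Q)$. Define
\[
v^\circ=O^\top G^{-1/2}v,\qquad v'=\alpha^{-1/2}\,v^\circ\cdot\mathbf 1\big[\|v^\circ\|^2\le2R/\alpha\big].
\]
Then $(g,v')$ has size $2R/\alpha^2$. By~\eqref{eq:G}, $\int\|v^\circ\|^2d\nu\le2R$. So the indicator vanishes on a set of $\nu$-measure at most $\alpha$.

Fix $f\in\cF_I$, let $a$ attain $\cost_\nu(f;v)$, and put $a'=\alpha^{1/2}O^\top G^{1/2}a$. By~\eqref{eq:G},
\[
\|a'\|^2\le\alpha\Big(\int\ip av^2d\nu+2\|a\|^2\Big)\le\alpha(2+2\alpha)\le3\alpha.
\]
Where the indicator is $1$, we have $\ip av-\ip{a'}{v'}=\ip{c}{G^{-1/2}v}$ with $c=(\mathrm{Id}-OO^\top)G^{1/2}a$. Because $S_\nu\preceq G$ and $a$ is part of a feasible point,
\[
\int\ip c{G^{-1/2}v}^2d\nu\le\|c\|^2\le2\Phi(Q)\le46bw^2\kappa\alpha.
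\]
Where the indicator is $0$, the squared residual is $f^2\le1$. Altogether,
\[
\cost_\nu(f;v')\le2\alpha+92bw^2\kappa\alpha+\alpha+3\alpha\le100\,bw^2\kappa\alpha.\qedhere
\]
\end{proof}

\subsection{The Full Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b$ be the least power of two with $b\ge n^{1/L}$. Then $2\le b\le2n^{1/L}$ and $b^L\le n^2$. Pad the strings with zeros to length $b^L$, and replace $s$ by $s^2$. The padded distribution is still an HMM with $w$ states, and $\ell$ at most doubles. So we may assume that $n=b^L$, and it suffices to bound the time by $\exp(b^3\ell^{O(dL)})$.

\medskip\noindent\textbf{Parameters.}
Set
\[
M=\frac{8nw}\varepsilon,\qquad\Gamma=100\,nw^2M\kappa,\qquad\alpha_0=\Big(\frac\varepsilon4\Big)^2\Gamma^{-2\log n},\qquad\xi=\frac1{40n}.
\]
Then $\log(1/\alpha_0)=O(\ell^2)$.

\medskip\noindent\textbf{The recursion.}
For a single position $t$, take $g\equiv1$ and $v=\sqrt{2/\alpha_0}\,(1-x_t,\,x_t)$. This representation has loss $0$, error $\alpha_0$ and size $2/\alpha_0$.

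Suppose that $[n]$ has been cut into intervals of length $b^i$, each with a representation of size $N_i$. Group them into runs of $b$ consecutive intervals. In each run, apply Lemma~\ref{lem:merge} along a balanced binary tree. The result has size $N_i^b$, and its weight is at most the product of the $b$ original weights. Now apply Lemma~\ref{lem:prune}. After $L$ such levels we have a representation $(g,v)$ of $[n]$, and we output $\phi=g\,v$.

\medskip\noindent\textbf{Accuracy.}
The two lemmas are called at most $2n$ times, each time with fresh samples. All calls succeed with probability at least $0.95$. There are $n-1$ merges, so the final loss is at most $2nw/M=\varepsilon/4$.

A path from a single position to $[n]$ passes through $\log n$ merges and $L\le\log n$ prunings. Each multiplies the error bound by at most $\Gamma$. So every error bound used lies between $\alpha_0$ and $(\varepsilon/4)^2$.

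Fix $f\in\cF$, and let $a$ attain its final cost. Then $\|a\|\le1$, and by the Cauchy--Schwarz inequality,
\[
\E_\cD|f-\ip a\phi|\le\E_\cD[1-g]+\E_\cD\big[g\,|f-\ip av|\big]\le\varepsilon/4+\varepsilon/4.
\]

\medskip\noindent\textbf{Running time.}
In every pruning, $k\le k_0:=\lceil(c_0\log s)^{d-1}\log(2/\alpha_0)\rceil=\ell^{O(d)}$. Lemma~\ref{lem:prune} gives
\[
\log N_{i+1}\le2k_0\log(1+bN_i)+(b+1)\log w+2\log(1/\alpha_0)+1\le2k_0\log N_i+b\,\ell^{O(d)}.
\]
The initial size has logarithm $O(\ell^2)$, so $\log N_i\le b\,\ell^{O(dL)}$ for all $i\le L$. Every merged representation then has size $\exp(b^2\ell^{O(dL)})$. Every call to either lemma takes $\exp(b^3\ell^{O(dL)})$ steps.

To evaluate a representation at a point, evaluate each of the $O(n)$ representations below it once, from the bottom up. This takes time $\exp(b^3\ell^{O(dL)})$ as well. The bounds on the total time, on evaluating $\phi$ and on $\|\phi\|$ follow.
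\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Apply Theorem~\ref{thm:main} with $L=\lceil\sqrt{\log n/(d\log\ell)}\rceil$, which gives the stated time. We finish with the $L^1$ regression of~\cite{KKMS}. Write $\mathrm{opt}=\min_{f\in\cF}\Pr[f(X)\ne Y]$. By the triangle inequality, some $a$ in the unit ball has $\E|Y-\ip a{\phi(X)}|\le\mathrm{opt}+\varepsilon/2$.

This loss is convex and Lipschitz in $a$, and $\|\phi\|^2\le T$. So empirical risk minimization over the unit ball, with $\mathrm{poly}(T/\varepsilon)$ examples, finds $\hat a$ with expected loss at most $\mathrm{opt}+3\varepsilon/4$.

For a uniform threshold $\tau\in[0,1]$, the classifier $\mathbf 1[\ip{\hat a}{\phi(x)}\ge\tau]$ errs on $(x,y)$ with probability at most $|y-\ip{\hat a}{\phi(x)}|$. Hence some threshold has error at most $\mathrm{opt}+3\varepsilon/4$. Thresholds have VC dimension one, so $O(1/\varepsilon^2)$ fresh examples find one within $\varepsilon/4$ of the best. The two steps can be made to fail with total probability at most $0.05$.
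\end{proof}

\noindent\emph{Remark.} A small HMM can output a uniform string followed by a noisy parity of a secret subset of its bits. Our algorithm works under this distribution, yet it does not solve noisy parity. The running parities appear only in $\mu$ and $Q^*$, which witness that a convex program has a good solution. The solution that the algorithm finds may be a different one, and it need not reveal the subset.

\section{The Features Must Depend on the Data}
For product distributions and high-temperature models, one list of features serves the whole family, namely the low-degree monomials. We now show that no such list exists for HMMs. The degree bound below is essentially the one known for permutation-invariant distributions~\cite{FK}. We use the following theorem.

\begin{theorem}[\cite{NS}]\label{thm:ns}
There is a constant $c>0$ such that every real polynomial $q$ of degree less than $c\sqrt r$ satisfies $\max_{y\in\{0,1\}^r}|\mathsf{OR}(y)-q(y)|>1/3$.
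\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n=2r$. There is a family of pairs $(\cD_\theta,f_\theta)$, each consisting of an HMM with $r+1$ states and a disjunction of literals, with the following properties.
\begin{enumerate}
\item For every $\theta$, every polynomial $q$ of degree less than $c\sqrt r$ has $\E_{\cD_\theta}|f_\theta-q|>1/3$.
\item Let $\phi$ be a fixed feature map with $\|\phi(x)\|^2\le N$ for all $x$. Suppose that for every $\theta$ there is a vector $a$ with $\|a\|\le1$ and $\E_{\cD_\theta}|f_\theta-\ip a\phi|\le1/6$. Then $N\ge2^{c\sqrt r}/36$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ns} and linear programming duality, there is $\psi:\{0,1\}^r\to\R$ that is orthogonal to all polynomials of degree less than $c\sqrt r$ and satisfies
\[
\sum_y|\psi(y)|=1,\qquad\sum_y\psi(y)\,\mathsf{OR}(y)>1/3.
\]
Averaging over permutations of the coordinates and rescaling preserves these properties. So we may take $\psi$ to be symmetric.

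\medskip\noindent\textbf{The family.}
Split $[n]$ into $r$ consecutive pairs. Let $\theta=(\tau,u)$, where $\tau$ selects one position from each pair and $u\in\{0,1\}^r$. Define
\[
f_\theta(x)=\mathsf{OR}(x_\tau\oplus u),\qquad\psi_\theta(x)=2^r\psi(x_\tau\oplus u).
\]
Let $\cD_\theta$ have density $|\psi_\theta|$ with respect to the uniform distribution $\mathcal U$. Under $\cD_\theta$, the string $x_\tau\oplus u$ has a permutation-invariant law, and the other bits are uniform and independent of it. So $\cD_\theta$ is an HMM whose state is the number of ones of $x_\tau\oplus u$ that are still to come. For every real function $q$,
\begin{equation}\label{eq:dual}
\E_{\cD_\theta}|f_\theta-q|\ge\E_{\mathcal U}[\psi_\theta(f_\theta-q)]>1/3-\E_{\mathcal U}[\psi_\theta q].
\end{equation}
The last expectation vanishes when $q$ has degree less than $c\sqrt r$. This proves the first claim.

\medskip\noindent\textbf{Fixed features.}
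Under the hypothesis of the second claim, \eqref{eq:dual} gives $\|\E_{\mathcal U}[\psi_\theta\phi]\|\ge1/6$ for every $\theta$. Expand $2^r\psi=\sum_Sc_S\chi_S$ in the parity functions. Then $|c_S|\le1$ for all $S$, and $c_S=0$ when $|S|<c\sqrt r$. Let $\tau(S)$ be the set of positions selected from the pairs in $S$. We have
\[
\E_{\mathcal U}[\psi_\theta\phi]=\sum_Sc_S\,\chi_S(u)\,\hat\phi(\tau(S)).
\]
Average the squared norm over a uniform $\theta$. The average over $u$ removes the cross terms. Each possible value of $\tau(S)$ determines $S$ and has probability $2^{-|S|}$. By Parseval's identity,
\[
\frac1{36}\le\sum_Sc_S^2\,\E_\tau\|\hat\phi(\tau(S))\|^2\le2^{-c\sqrt r}\,\E_{\mathcal U}\|\phi\|^2\le2^{-c\sqrt r}N.\qedhere
\]
\end{proof}

By comparison, Theorem~\ref{thm:main} with $\varepsilon=1/3$ meets the same guarantee with $N=2^{n^{o(1)}}$, once it has seen unlabeled samples of $\cD_\theta$.

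\section{Conclusion}
We have shown that constant-depth circuits can be agnostically learned in time $2^{n^{o(1)}}$ under every unknown HMM with $2^{n^{o(1)}}$ states. Low-degree regression and fixed feature maps of that size provably fail in this setting, and learning the HMM first is believed to be infeasible. It is enough that the HMM has a two-stage parallel sampler, because a convex program can exploit that sampler without identifying it.

The main question left open is the exact running time. Under cryptographic assumptions, quasipolynomial time is necessary even for uniform inputs~\cite{Kharitonov}. Our bound is larger because each level of the recursion multiplies the logarithm of the size by a polylogarithmic factor.

\end{document}
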